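# Global Optimization in Hilbert Space without a Known Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Houska and Chachuat showed that a non-convex functional whose gradients lie in a compact set $\mathcal G$ can be minimized at a cost that does not depend on the number of variables. Their algorithm must be given a basis and the rate at which it approximates $\mathcal G$. This paper determines what is possible when the orientation of $\mathcal G$ is unknown. We consider randomized algorithms that evaluate the cost and its gradient exactly at arbitrary points, and we assume that the gradient condition holds on a neighborhood of the unit ball in the seminorm induced by $\mathcal G$. For minimization over the unit ball, every set $\mathcal G$ of radius one and every tolerance $\epsilon\le 1/10$, the logarithm of the optimal number of evaluations equals
$$-\log\mathbb E\exp\Big(-\sup_{a\in\mathcal G}\frac{\langle a,g\rangle^2}{2\epsilon^2}\Big),\qquad g\ \text{standard Gaussian},$$
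up to absolute constant factors. Hence a dimension-free bound exists if and only if $\mathcal G$ has finite Gaussian width. For an ellipsoid with semi-axes $\sigma_1\ge\sigma_2\ge\cdots$, this means $\sum_i\sigma_i^2<\infty$. For ellipsoids and polynomial costs of degree at most $d$, with $d\ge3$, we prove that the exact condition is $\sum_i i^{d-3}\sigma_i^{2d-2}<\infty$.

**Keywords** Infinite-dimensional optimization · Global optimization · Oracle complexity · Gaussian width · Polynomial optimization

## 1 Introduction

The worst-case cost of minimizing a Lipschitz function grows exponentially with the number of variables [13]. Houska and Chachuat [9] asked which structural properties can take the place of the number of variables in such estimates. Their answer is strong Lipschitz continuity: the increments of the cost are controlled by the inner products of the step with the elements of a *regular* set $\mathcal G$. When the constraint set is a ball, the bounded regular sets are exactly the precompact ones. Under this condition, their branch-and-lift algorithm has a run-time bound that remains finite in infinite dimension.

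That bound uses more than the structure of the cost. The algorithm receives an orthogonal basis and the rate at which this basis approximates $\mathcal G$, so it is told in advance where the important directions are. Rotating the cost leaves the problem over a ball unchanged, but it can make the rate arbitrarily slow. In a black-box model, finding the important directions is part of the task.

Earlier work on unknown directions has concentrated on functions of low effective dimension, for which $\mathcal G$ spans a subspace of fixed finite dimension. These can be treated by random embeddings [3, 15], or by learning the subspace from sampled gradients [2]. On the negative side, recovering a function of one unknown linear form from its values in the unit ball can suffer from the curse of dimensionality [12], and finding the leading eigenvector of a matrix can require a number of matrix-vector products that grows with the dimension [14]. Trace conditions give weak dimension dependence in derivative-free convex and local optimization [16]. The Gaussian width of a gradient set was introduced as a complexity measure by Eldan [6], in the context of large deviations. To our knowledge, no necessary and sufficient condition was known for dimension-free global optimization with an unknown, infinite-dimensional gradient set. This paper provides one, together with the complexity for every such set.

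### 1.1 Problem Formulation

We consider the problem
$$\min_{x\in C}F(x),\tag{1}$$
where $C$ is a nonempty closed convex subset of the unit ball $B$ of $\mathbb R^n$. The space $\mathbb R^n$, with Euclidean norm $|\cdot|$, stands for an arbitrarily fine discretization of a Hilbert space $H$. With a nonempty compact set $\mathcal G\subseteq B$ we associate the seminorm
$$\|x\|_{\mathcal G}:=\max_{a\in\mathcal G}|\langle a,x\rangle|\le|x|.$$
We call $\mathcal G$ *normalized* if it contains a unit vector. Other radii for $C$ and $\mathcal G$ amount to rescaling the tolerance.

**Definition 1.** *A function $F\in C^1(\mathbb R^n)$ is* $\mathcal G$-Lipschitz *if*
$$|\langle\nabla F(x),e\rangle|\le\|e\|_{\mathcal G}\quad\text{for all }e\in\mathbb R^n\text{ and all }x\text{ with }\|x\|_{\mathcal G}\le2.\tag{2}$$
*The class $\mathcal F(\mathcal G)$ consists of the functions that are $U\mathcal G$-Lipschitz for some orthogonal map $U$.*

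Condition (2) is the strong Lipschitz condition of [9], imposed on a neighborhood of $B$ in the seminorm. After scaling, it holds for the additively controlled ODE and for the numerical case study of that paper.

An algorithm may know $n$, $\epsilon$ and $\mathcal G$, but not $U$. It chooses query points $x\in\mathbb R^n$ by measurable rules, adaptively and possibly at random, and an oracle returns $F(x)$ and $\nabla F(x)$.

**Definition 2.** *We denote by $N(\epsilon,\mathcal G)$ the least number of oracle calls with which some algorithm returns, for every $F\in\mathcal F(\mathcal G)$ and with probability at least $2/3$, a point $\hat x\in B$ such that $F(\hat x)\le\min_BF+\epsilon$. The number $N_0(\epsilon,\mathcal G)$ is defined in the same way, without the requirement $\hat x\in B$.*

The second variant is relevant to unconstrained problems with an a priori bound on a minimizer. Clearly $N_0\le N$.

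### 1.2 Outline and Contributions

Sect. 2 introduces the quantity $\Psi_{\mathcal G}(\epsilon)$ displayed in the abstract. Sect. 3 presents an algorithm that samples white noise, typically far outside $C$, and then restores feasibility. It uses neither a basis nor the set $\mathcal G$. The two main results follow.

- In Sect. 4 we prove that $\log N(\epsilon,\mathcal G)$ is comparable to $\Psi_{\mathcal G}(\epsilon)$, with absolute constants, for all normalized $\mathcal G$ and all $\epsilon\le1/10$ (Theorem 2). Thus compactness of $\mathcal G$ no longer suffices for a dimension-free bound, and finite Gaussian width is the exact condition (Corollary 1).
- In Sect. 5 we find the exact condition for polynomials of degree at most $d$, with $d\ge3$, when $\mathcal G$ is an ellipsoid (Theorem 3). For semi-axes $i^{-p}$, it reads $p>\frac12-\frac1{2(d-1)}$. General costs require $p>\frac12$, whereas any $p>0$ suffices when the orientation is known.

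The upper bounds hold for every $C$ as above, and the lower bounds are proved for $C=B$. All guarantees are probabilistic and count exact oracle calls. Sect. 6 concludes the paper.

## 2 A Gaussian Regularity Condition for Sets in Hilbert Space

Throughout, $g$ denotes a standard Gaussian vector.

**Definition 3.** *The* search exponent *and the* Gaussian width *of $\mathcal G$ are*
$$\Psi_{\mathcal G}(\epsilon):=-\log\mathbb E\exp\Big(-\frac{\|g\|_{\mathcal G}^2}{2\epsilon^2}\Big),\qquad w(\mathcal G):=\mathbb E\|g\|_{\mathcal G}.$$
*For a compact set $\mathcal G\subset H$, we put $w(\mathcal G):=\sup_Vw(P_V\mathcal G)$, where $P_V$ ranges over the orthogonal projections onto finite-dimensional subspaces $V\subseteq H$.*

Both quantities are invariant under rotations. The sets of finite width are those on which white noise is almost surely bounded, known as GB-sets.

**Lemma 1.** *Write $\Psi=\Psi_{\mathcal G}$ and $w=w(\mathcal G)$, where $\mathcal G\subseteq B$.*

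1. *If $0<r\le\epsilon$, then $\Psi(\epsilon)\le\Psi(r)\le(\epsilon/r)^2\,\Psi(\epsilon)$.*
2. *If $\epsilon\le1$, then $w^2/8-\log2\le\Psi(\epsilon)\le(w^2+1)/(2\epsilon^2)$.*
3. *If $\mathcal G$ is normalized, then $\Psi(\epsilon)\ge\log(1/\epsilon)$.*

*Proof.* Part 1 follows from monotonicity and from Jensen's inequality for the power $(\epsilon/r)^2$.

Since $\|\cdot\|_{\mathcal G}$ is 1-Lipschitz, the Gaussian Poincaré and concentration inequalities [1] give $\mathbb E\|g\|_{\mathcal G}^2\le w^2+1$ and $\mathbb P(\|g\|_{\mathcal G}\le w/2)\le e^{-w^2/8}$. The first bound and Jensen's inequality give the upper estimate in Part 2. The second gives $e^{-\Psi(\epsilon)}\le2e^{-w^2/8}$.

For Part 3, use $\|g\|_{\mathcal G}\ge|\langle a,g\rangle|$ with a unit vector $a\in\mathcal G$ to get $e^{-\Psi(\epsilon)}\le(1+\epsilon^{-2})^{-1/2}$. □

**Example 1.** Let $1=\sigma_1\ge\sigma_2\ge\dots>0$, $D:=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $\mathcal E_n:=DB$. Then $\|x\|_{\mathcal E_n}=|Dx|$, and
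$$\Psi_{\mathcal E_n}(\epsilon)=\frac12\sum_{i=1}^n\log\Big(1+\frac{\sigma_i^2}{\epsilon^2}\Big).\tag{3}$$
The corresponding ellipsoid in $\ell_2$ is compact as soon as $\sigma_i\to0$. In contrast, (3) stays bounded in $n$ if and only if $\sum_i\sigma_i^2<\infty$. ⋄

**Example 2.** As in [9], let $F(u)=c^{\mathsf T}x(1)$, where $\dot x=f(x)+bu$, $x(0)=0$, $u\in L_2[0,1]$, and $f$ is continuously differentiable and globally Lipschitz. Gronwall's lemma gives a constant $L$ with
$$|F(u+e)-F(u)|\le L\max_{t\in[0,1]}\Big|\int_0^te(s)\,\mathrm ds\Big|\quad\text{for all }u,e.$$
Scale $F$ so that $L=1$, and restrict it to controls that are constant on $n$ equal intervals. For the seminorm on the right, $\|g\|_{\mathcal G}$ is distributed as $\max_{i\le n}|W(i/n)|$, where $W$ is a Brownian motion. The classical bound $\mathbb P(\max_{[0,1]}|W|\le r)\ge\frac8{3\pi}e^{-\pi^2/(8r^2)}$, used with $r^2=\pi\epsilon/2$, yields $\Psi_{\mathcal G}(\epsilon)\le\frac\pi{2\epsilon}+1$ for every $n$. ⋄

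## 3 Global Optimization using White-Noise Search

A random point of $B$ is nearly orthogonal to any fixed direction when $n$ is large. White noise has a component of order one in every direction, but it is infeasible. This section shows how often white noise comes close to a minimizer in the seminorm (Sect. 3.1) and how to return to $C$ afterwards (Sect. 3.2), before stating the algorithm (Sect. 3.3).

### 3.1 Sampling without a Basis

The next lemma rests on the Gaussian shift inequality, which Kuelbs and Li [11] used to connect small-ball probabilities with metric entropy. Randomizing the noise level removes the need to know $\mathcal G$.

**Lemma 2.** *Let $r>0$, $\Psi=\Psi_{\mathcal G}(r)$ and $T\ge10(1+\Psi)e^\Psi$. Let $\tau$ be uniform on $[0,\log T]$ and independent of $g$, and put $x:=g/\sqrt{2\tau}$. Then*
$$\forall y\in B,\qquad\mathbb P(\|x-y\|_{\mathcal G}\le r)\ge2/T.$$

*Proof.* For a symmetric Borel set $A$ and a vector $h$,
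$$\mathbb P(g\in h+A)=e^{-|h|^2/2}\,\mathbb E[\mathbf 1_A(g)\cosh\langle h,g\rangle]\ge e^{-|h|^2/2}\,\mathbb P(g\in A).$$
Apply this with $h=\sqrt{2\tau}\,y$, and put $X:=\|g\|_{\mathcal G}^2/(2r^2)$. Since $\int_0^\infty e^{-\tau}\mathbb P(X\le\tau)\,\mathrm d\tau=\mathbb Ee^{-X}=e^{-\Psi}$, we obtain
$$\mathbb P(\|x-y\|_{\mathcal G}\le r)\ge\frac1{\log T}\int_0^{\log T}e^{-\tau}\,\mathbb P(X\le\tau)\,\mathrm d\tau\ge\frac{e^{-\Psi}-1/T}{\log T}.$$
The function $T\mapsto Te^{-\Psi}-1-2\log T$ is positive at $T=10(1+\Psi)e^\Psi$ and increasing from there on, which proves the claim. □

### 3.2 Restoring Feasibility

Projecting a good sample onto $B$ would shrink it almost to zero in every important direction. A projection in the seminorm would work, but the seminorm is unknown. We use instead the iteration
$$a_t:=\nabla F\big(x+\theta_t(y_t-x)\big),\qquad y_{t+1}:=P_C\Big(y_t-\frac2{\sqrt J}\,a_t\Big),\qquad t=1,\dots,J.\tag{4}$$
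Here $y_1\in C$ is arbitrary, $P_C$ is the Euclidean projection, and the $\theta_t$ are independent and uniform on $[0,1]$. This is online gradient descent [17]. The idea of feeding an online method with gradients at random points of a segment is taken from Cutkosky, Mehta and Orabona [5], who use it to find stationary points.

**Lemma 3.** *Let $F$ be $\mathcal G$-Lipschitz, and suppose that $\|x-y\|_{\mathcal G}\le r\le1$ for some $y\in C$. With probability at least $3/4$,*
$$\min_{t\le J}F(y_t)\le F(y)+2r+8/\sqrt J.$$

*Proof.* Condition (2) applies on every segment between $x$ and $C$. Hence
$$F(x)\le F(y)+r,\qquad|a_t|\le1,\qquad\langle a_t,y-x\rangle\le r,\qquad|\langle a_t,y_t-x\rangle|\le3.$$
With $\eta=2/\sqrt J$, we have $|y_{t+1}-y|^2\le|y_t-y|^2-2\eta\langle a_t,y_t-y\rangle+\eta^2$. Summing over $t$ gives $\sum_t\langle a_t,y_t-y\rangle\le2\sqrt J$.

By the fundamental theorem of calculus, the variables $\Delta_t:=F(y_t)-F(x)-\langle a_t,y_t-x\rangle$ are martingale differences, with variance at most 9. Chebyshev's inequality gives $\sum_t\Delta_t\le6\sqrt J$ with probability at least $3/4$. It remains to average the identity
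$$F(y_t)=F(x)+\langle a_t,y_t-y\rangle+\langle a_t,y-x\rangle+\Delta_t.\qquad\square$$

### 3.3 Sample-and-Restore Algorithm

**Algorithm 1:** Sample-and-restore

---

**Input:** Number of trials $T\ge2$; number of restoration steps $J\ge1$

**Repeat** $T$ times, independently:

1. Draw a standard Gaussian vector $g$ and a uniform $\tau\in[0,\log T]$, and set $x=g/\sqrt{2\tau}$.
2. Run iteration (4), and evaluate $F(y_1),\dots,F(y_J)$.

**Output:** The point with the lowest cost among all the points $y_t$ evaluated

---

The algorithm makes $2TJ$ oracle calls. Apart from these, each step needs $O(n)$ arithmetic operations and one projection onto $C$.

## 4 Complexity Analysis

The first result shows that Algorithm 1 adapts to every set $\mathcal G$ at once.

**Theorem 1.** *Let $F\in\mathcal F(\mathcal G)$ with $\mathcal G\subseteq B$, let $0<r\le1$, and let $T\ge10(1+\Psi_{\mathcal G}(r))e^{\Psi_{\mathcal G}(r)}$. With probability at least $2/3$, Algorithm 1 returns a point $\hat x\in C$ with*
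$$F(\hat x)\le\min_CF+2r+8/\sqrt J.$$

*Proof.* Apply Lemmas 2 and 3 to the set $U\mathcal G$ and to a minimizer $y$ of (1). Each trial succeeds with probability at least $3/(2T)$, so all trials fail with probability at most $e^{-3/2}<1/3$. □

Conversely, no query point does much better than white noise against a random orientation.

**Lemma 4.** *Let $a\in\mathcal G$ be a unit vector, $0<\epsilon\le1/10$ and $\rho:=\epsilon+\epsilon^2$. If $U$ is a uniformly distributed orthogonal map, then*
$$\forall x\in\mathbb R^n,\qquad\mathbb P(\|Ux-a\|_{\mathcal G}<\rho)\le\frac4{3\epsilon^2}\,e^{-(1-6\epsilon)\Psi_{\mathcal G}(\epsilon)}.$$

*Proof.* Since $\|a\|_{\mathcal G}=1$, we may assume $x\ne0$. Then $Ux$ is distributed as $g/s$ with $s=|g|/|x|$. Write $g=\xi a+g'$, where $g'\perp a$ is independent of the standard normal variable $\xi$. Let $M:=\min_t\|g'+ta\|_{\mathcal G}$.

The event $\|g-sa\|_{\mathcal G}<s\rho$ implies $M<s\rho$ and $|\xi-s|<s\rho$. It therefore implies $\xi>M(1-\rho)/\rho$, and its probability is at most
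$$\tfrac12\,\mathbb E\exp\big(-\tfrac12M^2(\rho^{-1}-1)^2\big).\tag{5}$$

To compare (5) with $\Psi_{\mathcal G}$, put $r:=\epsilon+3\epsilon^2\le0.13$. Let $t_0$ attain the minimum defining $M$, so that $|t_0|=|\langle a,g'+t_0a\rangle|\le M$. If $|\xi-t_0|\le r^2$, then $|\xi|$ and $\|g\|_{\mathcal G}$ are both at most $M+r^2$. Integrating over these $\xi$ and using $(M+r^2)^2\le(M^2+r^2)(1+r^2)$ gives
$$e^{-\Psi_{\mathcal G}(r)}\ge\frac{2r^2}{\sqrt{2\pi}}\,\mathbb E\,e^{-\frac12(M+r^2)^2(1+r^{-2})}\ge0.4\,r^2\,\mathbb E\,e^{-\frac12M^2(r^{-1}+r)^2}.$$
Moreover,
$$\rho^{-1}-r^{-1}=\frac2{(1+\epsilon)(1+3\epsilon)}\ge1+r.$$
Hence (5) is at most $1.25\,r^{-2}e^{-\Psi_{\mathcal G}(r)}$. Finally, Lemma 1 gives $\Psi_{\mathcal G}(r)\ge(1+3\epsilon)^{-2}\Psi_{\mathcal G}(\epsilon)\ge(1-6\epsilon)\Psi_{\mathcal G}(\epsilon)$. □

We can now state the first main result.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $\mathcal G\subset\mathbb R^n$ be normalized, $0<\epsilon\le1/10$ and $\Psi=\Psi_{\mathcal G}(\epsilon)$. Then*
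$$\frac{\epsilon^2}3\,e^{(1-6\epsilon)\Psi}\le N_0(\epsilon,\mathcal G)\le11(1+\Psi)\,e^\Psi,\qquad N(\epsilon,\mathcal G)\le K\epsilon^{-2}e^{5\Psi},\tag{6}$$
*and*
$$\Psi/13\le\log N(\epsilon,\mathcal G)\le K\Psi.\tag{7}$$

*Proof. Upper bounds.* For $N_0$, return the best of $T=\lceil10(1+\Psi)e^\Psi\rceil$ samples drawn as in Lemma 2. With probability at least $1-e^{-2}$, one of them is within $\epsilon$ of a minimizer in the seminorm of $U\mathcal G$, and (2) applies.

For $N$, use Theorem 1 with $r=0.45\epsilon$ and $J=\lceil6400/\epsilon^2\rceil$. By Lemma 1, $\Psi_{\mathcal G}(r)\le4.94\,\Psi$, which gives the last bound in (6). The upper bound in (7) follows because $e^\Psi\ge1/\epsilon\ge10$.

*Lower bounds.* We use the classical hidden-well argument [13]. With $a$ and $\rho$ as in Lemma 4, let $\phi$ be a mollification, at Euclidean radius $\epsilon^2/4$, of
$$x\mapsto\min\{0,\ \|x-a\|_{\mathcal G}-\epsilon-\epsilon^2/2\}.$$
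The function $\phi$ is smooth and $\mathcal G$-Lipschitz, and $\phi(a)<-\epsilon$. It vanishes near every $x$ with $\|x-a\|_{\mathcal G}\ge\rho$.

Take an algorithm with $T=N_0(\epsilon,\mathcal G)$ calls. Let $x_1,\dots,x_{T+1}$ be its queries and its output when all oracle answers are zero. Now run it on $\phi\circ U\in\mathcal F(\mathcal G)$, with $U$ uniform and independent of its random choices. Success requires an output with negative cost, which is impossible unless $\|Ux_i-a\|_{\mathcal G}<\rho$ for some $i$. Lemma 4 and a union bound give
$$T+1\ge\tfrac12\epsilon^2e^{(1-6\epsilon)\Psi}.$$

Next, translate the well to points $ta$, with the values $t\in[-1,1]$ spaced $2\rho$ apart. This produces at least $1/\rho$ disjoint wells. Choosing one at random, the same argument gives $(T+1)\rho\ge2/3$, and so $T\ge1/(2\epsilon)\ge5$.

The two estimates imply the lower bound in (6). They also give $e^{0.4\Psi}\le3T\epsilon^{-2}\le12T^3\le T^5$, which proves the lower bound in (7). □

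If a functional on $H$ satisfies (2), then its restriction to a finite-dimensional subspace $V$ is $P_V\mathcal G$-Lipschitz. The following corollary therefore characterizes the shapes that admit a bound independent of the discretization.

**Corollary 1.** *For a compact set $\mathcal G\subset H$ of radius one, the following are equivalent:*

1. *$\sup_VN(\epsilon,P_V\mathcal G)<\infty$ for every $\epsilon>0$;*
2. *$\sup_VN(\epsilon,P_V\mathcal G)<\infty$ for some $\epsilon\le1/10$;*
3. *$w(\mathcal G)<\infty$.*

*Proof.* Theorem 1 and Lemma 1 show that 3 implies 1, and 1 clearly implies 2. By Jensen's inequality, $w(P_V\mathcal G)$ increases with $V$. It thus suffices to bound it for subspaces containing a unit vector of $\mathcal G$. For these, $P_V\mathcal G$ is normalized, so (7) and Lemma 1 show that 2 implies 3. □

**Example 1 (Continued).** Let $\sigma_i=i^{-p}$. If the orientation is known, one can evaluate $F$ on an $\epsilon$-net of $B$ for the seminorm. This takes $\exp(O(\epsilon^{-1/p}))$ calls for every $p>0$, uniformly in $n$ [7]. If it is unknown, (3) and Theorem 2 give three regimes.

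| Decay | Order of $\log N(\epsilon,\mathcal E_n)$ for $n$ large, given $\epsilon$ |
|---|---|
| $p>1/2$ | $\epsilon^{-1/p}$ |
| $p=1/2$ | $\epsilon^{-2}\log n$ |
| $0<p<1/2$ | $\epsilon^{-2}n^{1-2p}$ |

The implied constants depend only on $p$. Above $p=1/2$, the order $\epsilon^{-1/p}$ is thus achieved without a basis. Below it, the cost is superpolynomial in $n$. For $p>1/2$, the identity $\int_0^\infty\log(1+t^{-2p})\,\mathrm dt=\pi/\sin\frac\pi{2p}$ also gives the sharp asymptotics
$$\sup_n\,\log N_0(\epsilon,\mathcal E_n)\sim\frac{\pi}{2\sin\frac\pi{2p}}\,\epsilon^{-1/p}\qquad(\epsilon\to0).\qquad\diamond$$

**Example 2 (Continued).** Algorithm 1 solves the control problem with $\exp(O(1/\epsilon))$ cost and gradient evaluations, however fine the control grid. ⋄

**Remark 1.** Algorithm 1 uses randomness, infeasible queries and gradients. Standard arguments (compare [12, 13]) show that none of these can be dropped, even for $\mathcal G=\{a\}$ and $\epsilon=1/10$. Let $T$ be the number of calls.

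- A deterministic algorithm needs $T+1\ge n$. Otherwise $U^{\mathsf T}a$ can be chosen orthogonal to the points $x_1,\dots,x_{T+1}$ in the proof of Theorem 2.
- If all queries lie in $\varrho B$ with $\varrho\ge1$, each finds the well with probability at most $e^{-n/(3\varrho^2)}$, by the spherical cap bound.
- With function values only, take $F=\langle u,\cdot\rangle$ for a uniform unit vector $u$. Orthonormalizing the queries and the output $\hat x\in B$ gives $\mathbb E\langle u,\hat x\rangle^2\le(T+1)/n$. Success then forces $T+1\ge n/2$.

## 5 The Case of Polynomial Functionals

The lower bound of Sect. 4 uses functions that vanish outside a small well. A nonzero polynomial cannot vanish on an open set, so its exact gradients may reveal a well from anywhere. This section shows that the obstruction nevertheless persists, at a threshold that depends on the degree.

Fix a sequence $(\sigma_i)$ as in Example 1. Define $N_d(\epsilon,n)$ like $N(\epsilon,\mathcal E_n)$, but for the polynomials of degree at most $d$ in $\mathcal F(\mathcal E_n)$.

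**Theorem 3.** *Let $d\ge3$ and $S_d:=\sum_{i\ge1}i^{d-3}\sigma_i^{2d-2}$.*

1. *If $S_d<\infty$, then $N_d(\epsilon,n)\le K\epsilon^{-8(d-1)^2}$ for all $n$ and all $0<\epsilon\le1$, where $K$ depends only on $d$ and $S_d$.*
2. *If $S_d=\infty$, then $N_d(\epsilon_d,n)\to\infty$ as $n\to\infty$, where $\epsilon_d>0$ depends only on $d$.*

For $\sigma_i=i^{-p}$, the threshold is $p=1/4$ for cubics and $p=1/3$ for quartics. For every $p<1/2$, a dimension-free bound already fails for polynomials of some fixed degree.

We write $k:=d-1\ge2$. Both parts of the proof use Gaussian hypercontractivity [10]: a polynomial $X$ of degree at most $j$ in independent standard normal variables satisfies
$$\mathbb E|X|^4\le9^j\,(\mathbb E|X|^2)^2.\tag{8}$$
By Minkowski's inequality, (8) also holds when $X$ takes values in a Euclidean space.

### 5.1 Learning a Subspace when the Series Converges

In this subsection, $\lesssim$ hides constants that depend only on $d$ and $S_d<\infty$. The norm of a multilinear form is its maximum modulus on unit vectors, and $\|\cdot\|_{\rm HS}$ is the Euclidean norm of its coefficients.

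**Lemma 5.** *We have $\sum_i\sigma_i^4\lesssim1$. Moreover, every $j$-linear form $A$ of norm at most one, with $j\le k$, satisfies $\|A(D\,\cdot,\dots,D\,\cdot)\|_{\rm HS}\lesssim1$.*

*Proof.* Put $s_i:=\sum_{l\le i}\sigma_l^2\ge1$. Hölder's inequality gives $s_i^k\lesssim i^{1/2}\sum_{l\le i}l^{k-3/2}\sigma_l^{2k}$. Exchanging sums yields the Hardy inequality $\sum_ii^{-2}s_i^k\lesssim S_d$. By Hölder's inequality again,
$$\sum_i\sigma_i^4s_i^{k-2}\le\Big(\sum_ii^{k-2}\sigma_i^{2k}\Big)^{2/k}\Big(\sum_ii^{-2}s_i^k\Big)^{(k-2)/k}\lesssim1.\tag{9}$$
This proves the first claim.

For the second, we may assume $j=k$, after multiplying $A$ by the first coordinates of $k-j$ extra arguments. Split the sum $\sum\sigma_{i_1}^2\cdots\sigma_{i_k}^2A_{i_1\dots i_k}^2$ according to the $k!$ orderings of the indices. On the part where $i_1\le\dots\le i_k$, use $\sigma_{i_k}\le\sigma_{i_{k-1}}$ and $\sum_{i_k}A_{i_1\dots i_k}^2\le1$. This bounds that part by the left side of (9). The other parts are treated in the same way. □

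*Proof of Theorem 3, Part 1.* The method is a nonlinear version of the randomized range finder [8]. It commutes with rotations, so we analyze it with $U=I$.

Write $\nabla F(x)=\sum_{j=0}^k\Phi_j(x,\dots,x)$, where $\Phi_j$ is $j$-linear and $\langle\Phi_j(x_1,\dots,x_j),x_0\rangle$ is symmetric in all $j+1$ arguments. By interpolation along rays and polarization, each value of $\Phi_j$ can be computed with $\lesssim1$ oracle calls. The same formulas and (2) give
$$|\langle\Phi_j(x_1,\dots,x_j),x_0\rangle|\lesssim|Dx_0|\cdots|Dx_j|.\tag{10}$$

For independent standard Gaussian vectors $g_1,\dots,g_k$, put
$$v:=\sum_{j=0}^k\Phi_j(g_1,\dots,g_j).$$
Let $0<\delta\le1$ and $m:=\lceil\delta^{-8}\rceil$. The method draws independent copies $v_1,\dots,v_m$ of $v$ and forms
$$V:=\operatorname{span}\{v_1,\dots,v_m\},\qquad W:=\operatorname{span}\nabla F(V).$$
Evaluating the maps $\Phi_j$ on tuples of basis vectors determines $W$ with $\lesssim m^k$ calls. Doing the same on $W$, and querying $F(0)$, determines the polynomial $F|_W$ with $\lesssim m^{k^2}$ calls. We claim that, with probability at least $2/3$,
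$$\forall x\in B,\qquad\operatorname{dist}(\nabla F(x),W)\lesssim\delta.\tag{11}$$
Integrating along the segment from $P_Wx$ to $x$ then gives $|F(x)-F(P_Wx)|\lesssim\delta$ on $B$. If $\delta$ is a small multiple of $\epsilon$, a minimizer of the known function $F\circ P_W$ solves the problem without further calls.

To prove (11), let $\Sigma:=\mathbb Evv^{\mathsf T}$. The terms of $v$ are orthogonal in $L_2$, since the $j$-th term is linear in $g_j$ for $j\ge1$ and the earlier ones do not involve $g_j$. By (10) and Lemma 5,
$$\langle\Sigma e,e\rangle=\sum_j\|\langle\Phi_j(\cdot,\dots,\cdot),e\rangle\|_{\rm HS}^2\lesssim|De|^2.\tag{12}$$
In particular, the $i$-th largest eigenvalue and the $i$-th diagonal entry of $\Sigma$ are both $\lesssim\sigma_i^2$. Hence $\operatorname{tr}\Sigma^2\lesssim1$ and $\mathbb E|Dv|^2\lesssim1$. The spectral projection $\Pi$ of $\Sigma$ for the eigenvalues at least $\delta^2$ thus has rank $\lesssim\delta^{-4}$.

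For $x\in B$ and $e=x-\Pi x$, we have $\langle\Sigma e,e\rangle\le\delta^2$. Expand $\nabla F(x)-\nabla F(\Pi x)$ telescopically and pair it with a unit vector. Each term has one argument $e$ and all other arguments in $B$. By symmetry and the equality in (12), its modulus is at most $\delta$. Therefore
$$|\nabla F(x)-\nabla F(\Pi x)|\lesssim\delta.\tag{13}$$

Now put $\hat\Sigma:=\frac1m\sum_iv_iv_i^{\mathsf T}$ and $\Gamma:=\Sigma^+\Pi$, where $\Sigma^+$ is the pseudoinverse. Then $\mathbb E\hat\Sigma\Gamma=\Pi$ and $\mathbb E|\Gamma v|^2=\operatorname{tr}\Gamma\lesssim\delta^{-6}$. Independence, the Cauchy–Schwarz inequality and (8) give
$$\mathbb E\|D(\hat\Sigma\Gamma-\Pi)\|_{\rm HS}^2\le\frac1m\,\mathbb E\big[|Dv|^2|\Gamma v|^2\big]\lesssim\delta^2.$$
By Markov's inequality, the following holds with probability at least $2/3$: for every $x\in B$, the point $x':=\hat\Sigma\Gamma x\in V$ satisfies $|D(x'-\Pi x)|\lesssim\delta$. Then (10) gives $|\nabla F(x')-\nabla F(\Pi x)|\lesssim\delta$. Since $\nabla F(x')\in W$, this and (13) prove (11). □

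### 5.2 Hiding a Minimizer when the Series Diverges

The first step confines every algorithm to a span of Gaussian vectors and gradients. For quadratic functions, a related reduction to block Krylov methods appears in [4].

**Lemma 6.** *Let $F\in C^1(\mathbb R^n)$, let $n>2T$, and let $U$ be a uniform orthogonal map. Let $x_1,\dots,x_T$ be the queries and $x_{T+1}$ the output of an algorithm run on $F\circ U$. On an enlarged probability space, there are independent standard Gaussian vectors $g_1,\dots,g_{T+1}$ such that, for all $t\le T+1$,*
$$Ux_t\in\operatorname{span}\{g_1,\dots,g_t,\nabla F(Ux_1),\dots,\nabla F(Ux_{t-1})\}.$$

*Proof.* Condition on the random choices of the algorithm. We reveal $U$ on increasing subspaces $E_t$ of dimension at most $2(t-1)$, starting from $E_1=\{0\}$. Inductively, $x_t$ is determined by the past, and $U$ is conditionally uniform among the orthogonal maps with the revealed restriction to $E_t$.

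Choose a unit vector $e\perp E_t$ with $x_t\in E_t+\mathbb Re$. Given the past, $Ue$ is uniform on the unit sphere of $(UE_t)^\perp$. Put $g_t:=\chi\,Ue+h$, where $\chi$ is a chi variable with $n-\dim E_t$ degrees of freedom and $h$ is standard Gaussian in $UE_t$, both drawn independently. Then $g_t$ is standard Gaussian and independent of the past, and $Ux_t\in UE_t+\mathbb Rg_t$.

Revealing $Ue$ determines $F(Ux_t)$ and $a_t:=\nabla F(Ux_t)$. Revealing $U^{\mathsf T}a_t$ next determines the oracle answer. Each step reveals the image of a known vector under $U$ or $U^{\mathsf T}$, so conditional uniformity is preserved on $E_{t+1}:=E_t+\operatorname{span}\{e,U^{\mathsf T}a_t\}$. Finally, $UE_{t+1}=UE_t+\operatorname{span}\{g_t,a_t\}$. □

*Proof of Theorem 3, Part 2.* Fix $T\ge1$ and put $R:=k^T$. We construct a random polynomial whose near-minimizers have a large first coordinate, while the gradients generated in Lemma 6 span a space almost orthogonal to $e_1$. An integer $m\ge2$, depending only on $d$ and $T$, is specified in Step 4.

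*Step 1: A small polynomial with large variance.* For every $s\ge1$, there is a $k$-linear form $A_s$ on $(\mathbb R^s)^k$ of norm at most one whose coefficients are all $\pm c_k/\sqrt s$, with $c_k>0$ depending only on $k$. This is the usual random-sign construction. At fixed unit vectors, a form with independent sign coefficients exceeds $t$ in modulus with probability at most $2e^{-t^2/2}$. Its norm is at most twice its maximum over a product of $1/(2k)$-nets, which has at most $(1+4k)^{ks}$ points.

For each $\nu$ in a finite range with $2^\nu\ge kmR$, put $n_\nu:=\lfloor2^\nu/(kmR)\rfloor$. Form $mR$ disjoint groups of variables $u^{c,l}$, for $c\le m$ and $l\le R$, by giving each group $k$ blocks of $n_\nu$ coordinates with indices in $(2^\nu,2^{\nu+1}]$, for every $\nu$. On each group, define the same polynomial
$$q:=\sum_\nu\sigma_{2^{\nu+1}}^k\,A_{n_\nu},$$
where $A_{n_\nu}$ acts on the $k$ blocks of level $\nu$. Because $k\ge2$,
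$$\sum_{c,l}|q(u^{c,l})|\le|Dx|^k.\tag{14}$$
The sum of the squared coefficients of $q$ is
$$\kappa^2=c_k^2\sum_\nu\sigma_{2^{\nu+1}}^{2k}n_\nu^{k-1}.$$
Since $S_d=\infty$, dyadic comparison shows that $\kappa$ becomes arbitrarily large as the range of $\nu$ is extended.

Each monomial of $q$ is a product of $k$ distinct variables. For independent standard Gaussian vectors $h_1,\dots,h_{T+1}$, it follows that
$$\forall\xi,\eta\in\mathbb R^{T+1},\qquad\mathbb E\Big[q\Big(\sum_i\xi_ih_i\Big)\,q\Big(\sum_i\eta_ih_i\Big)\Big]=\kappa^2\langle\xi,\eta\rangle^k.\tag{15}$$
We write $Q$ for the symmetric $k$-linear form with $Q(u,\dots,u)=q(u)$.

*Step 2: The hard instance.* Denote the first $m+1$ coordinates of $x$ by $z_0,\dots,z_m$, and put $\vartheta:=\sigma_{m+1}^d/(8d)$. With independent parameters $\mu_c,\lambda_{c,l}$, uniform on $[-\vartheta,\vartheta]$, define
$$P(x):=\frac{z_0^d}d+\sum_{c=1}^m\Big(\mu_c\frac{z_c^d}d+z_c\sum_{l=1}^R\lambda_{c,l}\,q(u^{c,l})\Big).$$
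We call the $c$-th summand a *cell*. By (14), the cells contribute at most $1/(4d)$ in modulus when $|Dx|\le1$. By homogeneity, $|P(x)|\le|Dx|^d$ for all $x$. Polarization then gives a constant $\beta_d>0$, depending only on $d$, such that $F:=-\beta_dP$ is $\mathcal E_n$-Lipschitz.

We have $P(e_1)=1/d$, whereas $P(x)\le3/(8d)$ for $x\in B$ with $|z_0|\le1/2$. Such points are therefore not $\epsilon_d$-suboptimal for $\epsilon_d:=\beta_d/(2d)$.

*Step 3: Trees.* Run any algorithm with $T$ calls on $F\circ U$, with $U$ uniform and independent of $F$. Applying Lemma 6 conditionally on $F$ gives Gaussian vectors $g_1,\dots,g_{T+1}$ that are independent of the parameters.

Let $\Phi$ be the symmetric $k$-linear map with $\Phi(x,\dots,x)=\nabla P(x)$. Consider rooted trees in which each internal node has $k$ children and each leaf has a label in $\{1,\dots,T+1\}$. Put $v_\tau:=g_i$ if $\tau$ is a single leaf with label $i$. Put $v_\tau:=\Phi(v_{\tau_1},\dots,v_{\tau_k})$ if the root of $\tau$ has subtrees $\tau_1,\dots,\tau_k$.

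Let $\mathcal T$ be the finite set of trees of depth between 1 and $T$. Each has at most $R$ leaves and at most $R$ internal nodes. By Lemma 6 and induction, the output $\hat x$ satisfies
$$U\hat x\in\operatorname{span}\{g_1,\dots,g_{T+1}\}+Y,\qquad Y:=\operatorname{span}\{v_\tau:\tau\in\mathcal T\}.\tag{16}$$
If $\xi_i$ is the first coordinate of $g_i$, then the first coordinate of $v_\tau$ is the product $\pi_\tau(\xi)$ of the $\xi_i$ over the leaves of $\tau$.

*Step 4: The cells give a lower bound on norms in $Y$.* Let $X_{\tau,c}$ be the $z_c$-coordinate of $v_\tau$. It depends only on the parameters of cell $c$ and on the coordinates of the $g_i$ in that cell. The families $(X_{\tau,c})_\tau$, for $c\le m$, are thus independent copies of one family $(X_\tau)_\tau$.

Every linear combination $X$ of the $X_\tau$ has degree at most $R$ in the Gaussian variables. It also has degree at most $R$ in the $R+1$ rescaled parameters $\mu/\vartheta,\lambda_l/\vartheta$. Expanding in Legendre polynomials of the latter and applying (8) to the coefficients gives $\mathbb EX^4\le K_1(\mathbb EX^2)^2$, where $K_1$ depends only on $d$ and $T$.

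Take an $L_2$-orthonormal basis of the span of the $X_\tau$, and let $\hat G$ be its empirical Gram matrix over the $m$ cells. Then $\mathbb E\|\hat G-I\|_{\rm HS}^2\le K_1|\mathcal T|^2/m$. We fix $m\ge\max\{2,40K_1|\mathcal T|^2\}$, a choice that does not depend on $\vartheta$ or $q$. With probability at least $0.9$, we have $\hat G\succeq I/2$. In that case, for all coefficients $(\alpha_\tau)$,
$$\Big|\sum_\tau\alpha_\tau v_\tau\Big|^2\ge\sum_{c=1}^m\Big(\sum_\tau\alpha_\tau X_{\tau,c}\Big)^2\ge\Big\|\sum_\tau\alpha_\tau X_\tau\Big\|_{L_2}^2.\tag{17}$$

*Step 5: The first coordinate is small on $Y$.* We claim that, for $\kappa\ge1$, for every fixed $\xi$ with $|\xi|^2\le10(T+1)$, and for all $(\alpha_\tau)$,
$$\Big|\sum_\tau\alpha_\tau\pi_\tau(\xi)\Big|\le\frac{K_2}\kappa\Big\|\sum_\tau\alpha_\tau X_\tau\Big\|_{L_2},\tag{18}$$
where $K_2$ depends on $d$, $T$ and $\vartheta$, but not on $q$.

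Work in one cell, and let $\zeta_i$ and $h_i^l$ be the $z$- and $u^l$-components of $g_i$. The $z$-component of $\Phi$, at arguments with components $(z_i,u_i^l)$, is
$$\mu z_1\cdots z_k+\sum_l\lambda_lQ(u_1^l,\dots,u_k^l).$$
The $u^l$-component of $\Phi$ is divisible by $\lambda_l$. Call an internal node a *bottom node* if all its children are leaves. At any other internal node, the term $\lambda_lQ(\cdots)$ is therefore divisible by $\lambda_l^2$. Modulo $\lambda_1^2,\dots,\lambda_R^2$, the polynomial $X_\tau$ is thus the product of the following factors:

- $\mu\,\zeta_{i_1}\cdots\zeta_{i_k}+\sum_l\lambda_lQ(h_{i_1}^l,\dots,h_{i_k}^l)$ for each bottom node with leaf labels $i_1,\dots,i_k$;
- $\mu$ for each other internal node;
- $\zeta_i$ for each leaf with label $i$ whose parent is not a bottom node.

For $1\le j\le R$, let $\Lambda_jX$ be the coefficient of the monomial $\lambda_1\cdots\lambda_j$ in $X$, evaluated at $\mu=1$ and $\zeta=\xi$. It is a function of the vectors $h_i^l$. For fixed $h_i^l$, the map $\Lambda_j$ is a linear functional on the finite-dimensional space of polynomials of degree at most $2R$ in $(\mu,\lambda,\zeta)$. Hence $\|\Lambda_jX\|_{L_2}\le K_3\|X\|_{L_2}$, with $K_3$ depending only on $d$, $T$ and $\vartheta$.

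Put $\omega_l:=\kappa^{-2}q(\sum_i\xi_ih_i^l)$. These variables are independent. By (15) and its polarization in $\eta$,
$$\|\omega_l\|_{L_2}=\frac{|\xi|^k}\kappa,\qquad\mathbb E\big[\omega_l\,Q(h_{i_1}^l,\dots,h_{i_k}^l)\big]=\xi_{i_1}\cdots\xi_{i_k}.$$
Suppose that $\tau$ has $b$ bottom nodes, so that $1\le b\le R$. The terms of $\Lambda_jX_\tau$ correspond to the assignments of $\lambda_1,\dots,\lambda_j$ to distinct bottom nodes. Consequently,
$$\mathbb E[\omega_1\cdots\omega_j\,\Lambda_jX_\tau]=j!\binom bj\pi_\tau(\xi).$$
Since $\sum_{j\ge1}(-1)^{j+1}\binom bj=1$, we obtain
$$\pi_\tau(\xi)=\sum_{j=1}^R\frac{(-1)^{j+1}}{j!}\,\mathbb E[\omega_1\cdots\omega_j\,\Lambda_jX_\tau]\qquad\text{for every }\tau\in\mathcal T.$$
This identity is linear in $X_\tau$, and each term contains at least one factor $\omega_l$. The Cauchy–Schwarz inequality now proves (18).

*Step 6: Conclusion.* Choose $q$ with $\kappa\ge\max\{1,8K_2\}$. By Markov's inequality, $|\xi|^2\le10(T+1)$ with probability at least $0.9$. Thus (17) and (18) show that, with probability at least $0.8$,
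$$\forall y\in Y,\qquad|\langle e_1,y\rangle|\le|y|/8.$$

The polynomial $P$ involves only the first $n_0$ coordinates, for some $n_0$, and $Y$ is supported on them. Now let $n\to\infty$. The least singular value of the $(n-n_0)\times(T+1)$ matrix formed by the remaining coordinates of the $g_i$ tends to infinity in probability. Hence, with probability tending to one, every $\gamma\in\operatorname{span}\{g_i\}$ satisfies $|\gamma'|\le|\gamma''|/8$. Here $\gamma'$ denotes the first $n_0$ coordinates and $\gamma''$ the others.

Suppose that both events hold and that $\hat x\in B$. Write $U\hat x=\gamma+y$ as in (16). Then $|\gamma''|\le1$, so $|\gamma'|\le1/8$ and $|y|\le9/8$. It follows that
$$|\langle e_1,U\hat x\rangle|\le\tfrac18+\tfrac9{64}<\tfrac12.$$
By Step 2, the algorithm fails with probability at least $0.8-o(1)$ on the random instance. It therefore fails with probability greater than $1/3$ on some fixed instance. Thus $N_d(\epsilon_d,n)>T$ for all large $n$, and $T$ was arbitrary. □

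## 6 Conclusions

For functionals satisfying (2), we have determined when the number of variables can be removed from the oracle complexity of global optimization without knowledge of the important directions. Compactness of the gradient set suffices when its orientation is known. When it is unknown, finite Gaussian width is necessary and sufficient for minimization over the ball, and a single algorithm attains the optimal logarithm of the complexity, up to a constant factor, for every gradient set. For polynomials of degree $d\ge3$ with gradients in an ellipsoid, the exact condition is the convergence of $\sum_ii^{d-3}\sigma_i^{2d-2}$.

Two quantitative questions remain open: the sharp constant in (7), where the output must be feasible, and the rate at which $N_d(\epsilon_d,n)$ grows when the series diverges.
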